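# Kullback–Leibler super-efficiency and slow mixing of centered Gibbs samplers for gamma-distributed observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shrinkage priors for positive-valued data place a spike at a grand mean that must itself be estimated. Hamura et al. (2024) introduced such priors for $n$ gamma-distributed observations, together with a Kullback–Leibler risk bound and a Gibbs sampler. We prove a trade-off between this risk and the warm-start mixing time of centered samplers, which update the grand mean given the individual means. Fix an arbitrary prior for the ratios of the means to the grand mean, and draw the data from the model. If the prior is super-efficient, every centered sampler needs $n/(\log n)^7$ iterations for infinitely many $n$. If its cumulative risk over $N$ observations is $(b+o(1))\log N$ with $0<b<1/2$, then $n^{1/b-1-o(1)}$ iterations are needed. Both bounds hold with probability tending to one, and both powers of $n$ are attained. For the default algorithms of Hamura et al., with an unknown global parameter and at most $n^{1/3}$ bounded signals, we obtain the lower bounds $n^{4/3}/\log n$ and $n^{2-o(1)}$. When the global parameter of their model is fixed and the local parameters are drawn exactly, one additional rescaling step makes the mixing time bounded in probability.

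## 1 Introduction

Waiting times, lengths of hospital stay and sample variances are often modeled as gamma variables whose means are mostly close to a common value. A global-local shrinkage prior expresses this by a spike at that value. In sparse regression the spike sits at zero. Here its position is an unknown parameter, which a sampling algorithm has to move.

Hamura, Onizuka, Hashimoto and Sugasawa (2024), hereafter HOHS, proposed the scaled beta (SB) and inverse rescaled beta (IRB) priors for this problem. A hyperparameter $b\le 1/2$ makes the prior density infinite at the grand mean, which gives Kullback–Leibler (KL) super-efficiency. Their sampler draws the grand mean from its full conditional distribution. It is natural to ask whether another prior could lower the KL risk, or retain super-efficiency, while allowing a sampler of this kind to mix rapidly.

This paper determines how far one can go. For a fixed prior and data drawn from the model, super-efficiency forces a nearly linear mixing time along a sequence of sample sizes. Lowering the leading constant of the risk from $1/2$ to $b$ forces $n^{1/b-1-o(1)}$ iterations. No smoothness, unimodality or mixture representation of the prior is assumed. With exact local updates, the SB and IRB priors attain the order $n^{1/b-1}$, so they are optimal for this trade-off. We also prove stronger lower bounds for the fully hierarchical algorithms of HOHS on very sparse data. In the fixed-prior setting, we show that a noncentered step removes the obstruction.

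There are several works on the dependence of Gibbs samplers on the number of groups. Ascolani and Zanella (2024) proved that warm-start mixing times remain bounded in regular two-level models with exponential-family local priors. The closest predecessor of our results is Example 3.3 of Papaspiliopoulos, Roberts and Sköld (2007). For uniform random effects with an unknown endpoint, they observed that the centered sampler needs at least order $n$ iterations and the noncentered one order one. They also noted that other nonregular models can behave similarly. We borrow their comparison of conditional and marginal posterior spread, which goes back to Liu (1994) and was used for imbalanced data by Johndrow et al. (2019). Our rescaling step is an instance of the interweaving strategy of Yu and Meng (2011). What is new is that a risk property alone implies slow mixing for every prior, with the optimal exponent.

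The main technical step concerns location estimation. Rates for densities with singularities of a prescribed form are classical (Ibragimov and Has'minskii, 1981). Compton and Valiant (2025) showed that the Hellinger two-point rate is nearly attainable for unimodal densities, but not for all densities. We show that *every* distribution without a bounded density can be located at rate $n^{-1}$, up to logarithms, along a subsequence. The estimator is a smoothed maximum likelihood estimator, as in Gupta et al. (2022). Its analysis uses a Fourier argument in the spirit of the inequalities of Bernstein and Carlson.

Section 2 describes the model, the risk and the samplers. Section 3 states the three theorems, and Section 4 discusses their scope. All proofs are in the Supplementary Material that follows the references.

## 2 Sparse gamma models and centered samplers

### *2.1 Settings and models*

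Let $\mathrm{Ga}(\alpha,r)$ be the gamma distribution with shape $\alpha$ and rate $r$. For fixed $\delta,a_\beta,b_\beta>0$ and $i=1,\dots,n$, consider
$$
y_i\mid\lambda_i\sim \mathrm{Ga}(\delta,\delta/\lambda_i),\qquad \lambda_i=\beta e^{\xi_i},\qquad \xi_i\overset{\rm iid}{\sim}F,\qquad \beta\sim\mathrm{Ga}(a_\beta,b_\beta). \tag{1}
$$
The $y_i$ are conditionally independent, and $\beta$ is independent of the $\xi_i$. The prior $F$ is any probability distribution on $\mathbb R$ that does not depend on $n$. We call $\beta$ the grand mean and write $\theta=\log\beta$.

HOHS use the inverse-gamma mixture
$$
\lambda_i\mid\beta,\nu_i\sim\mathrm{IG}(1+\nu_i,\beta\nu_i),\qquad \nu_i=\tau u_i,\qquad u_i\overset{\rm iid}{\sim}\pi, \tag{2}
$$
where $\pi$ is one of
$$
\pi_{\rm SB}(u)\propto\frac{u^{a-1}}{(1+u)^{a+b}},\qquad 
\pi_{\rm IRB}(u)\propto\frac1{u(1+u)}\frac{\{\log(1+1/u)\}^{b-1}}{\{1+\log(1+1/u)\}^{a+b}}.
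$$
Their defaults are $a=2$ and $b=1/2$. For fixed $\tau$, model (2) is a special case of (1). We keep $\tau$ fixed until Section 3.3.

### *2.2 Kullback–Leibler risk at the grand mean*

Let $f_\lambda$ be the density of $\mathrm{Ga}(\delta,\delta/\lambda)$, and define
$$
D_N=\mathrm{KL}\Big(f_1^{\otimes N},\ \int f_{e^\xi}^{\otimes N}\,F(d\xi)\Big).
$$
This is the cumulative risk of predicting each of $N$ observations from its predecessors when their mean equals the grand mean. Thus $D_N/N$ is the Cesàro-mean risk considered by HOHS.

A prior density that is positive and continuous at zero gives $D_N=\frac12\log N+O(1)$ (Clarke and Barron, 1990). We therefore call $F$ *super-efficient* if $D_N-\frac12\log N$ is not bounded below. The following auxiliary facts come from standard arguments. Put $\mu(w)=F([-w,w])$.

**Proposition 1.**

(i) *A super-efficient $F$ does not have a bounded density.*

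(ii) *For $0\le b<\infty$, we have $D_N/\log N\to b$ if and only if $\mu(w)=w^{2b+o(1)}$ as $w\to0$.*

(iii) *The SB and IRB priors with $0<b\le1/2$ are super-efficient and satisfy $D_N/\log N\to b$.*

The leading constant of the risk can thus be made arbitrarily small by lowering $b$.

### *2.3 Posterior computation*

Let $\Pi$ denote the posterior of $\beta$, $\lambda=(\lambda_1,\dots,\lambda_n)$ and any auxiliary variables. A *centered sampler* is a Markov kernel $P=U_1QU_2$, applied from left to right, with the following properties.

- The kernels $U_1$ and $U_2$ preserve $\Pi$ and do not change $\beta$. They are otherwise arbitrary.
- The kernel $Q$ does not change $\lambda$, and is self-adjoint and positive semidefinite on $L^2(\Pi)$.

For example, $Q$ may be a Gibbs draw of $\beta$, with or without the local parameters integrated out. It may also consist of any number of repetitions of a lazy Metropolis–Hastings step for that draw.

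Both algorithms of HOHS are centered. Their $Q$ is the *gamma step*
$$
\beta\sim\mathrm{Ga}\Big(A,\ b_\beta+\sum_{i=1}^n\nu_i/\lambda_i\Big),\qquad A=a_\beta+n+\sum_{i=1}^n\nu_i. \tag{3}
$$

We measure convergence by the warm-start mixing time
$$
t(P)=\inf\big\{t:\ \|\Pi_0P^t-\Pi\|_{\rm TV}\le1/8\ \text{ for all distributions }\Pi_0\le2\Pi\big\}.
$$
A lower bound for $t(P)$ is also a lower bound for the worst-case mixing time.

## 3 Theoretical properties

### *3.1 Lower bounds for arbitrary priors*

Let $t_n^*$ be the infimum of $t(P)$ over all centered samplers for the observed data.

**Theorem 1.** *Let $F$ be fixed, and let the data be drawn from the marginal distribution of model (1).*

(i) *Suppose that $F$ is super-efficient or, more generally, has no bounded density. Then there is an infinite set $\mathcal N$ of integers such that, with probability tending to one as $n\to\infty$ in $\mathcal N$,*
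$$
t_n^*\ge \frac{n}{(\log n)^7}.
$$

(ii) *Suppose that $D_N/\log N\to b\in[0,1/2)$. Then, for every $\gamma<1/b-1$, we have $t_n^*\ge n^\gamma$ with probability tending to one as $n\to\infty$. If $b=0$, this holds for every $\gamma$.*

The data determine $\theta$ only to order $n^{-1/2}$. The latent means determine it much more accurately, because some of them lie inside the spike. A centered sampler must therefore cross the posterior by very small steps. Integrating out the local parameters does not avoid this.

### *3.2 Exact rates under the SB and IRB priors*

In model (2), let $U$ draw $(\nu,\lambda)$ exactly from its posterior given $\beta$. This amounts to $n$ independent one-dimensional draws of $\nu_i$, followed by inverse-gamma draws of $\lambda_i$.

Let $R$ be the following rescaling step. Compute $r_i=\lambda_i/\beta$, draw a new $\beta$ from the generalized inverse Gaussian density proportional to
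$$
\beta^{a_\beta-n\delta-1}\exp(-b_\beta\beta-S/\beta),\qquad S=\sum_{i=1}^n\delta y_i/r_i, \tag{4}
$$
and set $\lambda_i=\beta r_i$. This is the Gibbs update of $\beta$ given $(r,\nu)$, so it preserves $\Pi$.

We use two conditions on the data, with a constant $K\ge1$.

- **(C1)** We have $n^{-1}\sum_i y_i\le K$, and at least half of the $y_i$ lie in $[1/K,K]$.
- **(C2)** Some interval $W\subset[-K,K]$ of length $K/\sqrt n$ satisfies $\Pi(\theta\in W)\ge127/128$.

**Theorem 2.** *Consider the SB or IRB prior with $a>0$, $0<b\le1/2$ and fixed $\tau$, and let $Q$ be the gamma step. For each $K$ there are $c,C>0$ such that the following hold for all large $n$ and all data satisfying (C1) and (C2).*

(i) *Every centered sampler using the gamma step has $t(P)\ge cn^{1/b-1}$.*

(ii) *The centered sampler $UQ$ has $t(UQ)\le Cn^{1/b-1}$.*

(iii) *The sampler $UQR$ has $t(UQR)\le C$. This part holds for every mixing distribution $\pi$.*

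*If the data are drawn from the model, then for each $\varepsilon>0$ there is a $K$ such that (C1) and (C2) hold with probability at least $1-\varepsilon$ for all large $n$.*

By Proposition 1(iii) and Theorem 2(ii), neither power of $n$ in Theorem 1 can be increased. For example, halving the leading constant of the risk from $1/2$ to $1/4$ raises the mixing time of $UQ$ from order $n$ to order $n^3$. No other prior with that constant, and no other centered sampler, achieves a smaller exponent than $3$.

### *3.3 Unknown global parameter under sparsity*

In their applications, HOHS give $\tau$ a gamma prior. Sparse data push $\tau$ upward, which makes the gamma step smaller still.

**Theorem 3.** *In model (2), take $a=2$, $b=1/2$ and any fixed gamma prior for $\tau$. Let the $y_i\sim\mathrm{Ga}(\delta,\delta/\lambda_{0i})$ be independent. Suppose that all $\lambda_{0i}$ lie in a fixed compact subset of $(0,\infty)$, and that all but at most $n^{1/3}$ of them equal a fixed $\beta_0$. Then, for each $\varepsilon>0$, with probability tending to one, every centered sampler using the gamma step satisfies*
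$$
t(P)\ge
\begin{cases}
n^{4/3}/\log n&\text{under the SB prior},\\
n^{2-\varepsilon}&\text{under the IRB prior}.
\end{cases}
$$

The theorem applies to the two algorithms of HOHS with their default hyperparameters. It continues to apply however accurately $\tau$ and the local parameters are updated.

## 4 Discussion

For centered samplers, the spike that lowers the KL risk also limits the speed of convergence, and Theorems 1 and 2 give the exponent of this trade-off. The cost belongs to the parametrization. Step (4) takes $O(n)$ operations and can be appended to either algorithm of HOHS.

The gamma likelihood plays a small part in Theorem 1(i). For $F$ without a bounded density, it enters only through the Fisher information in (S6). The same proof therefore applies to $y_i\sim N(\theta+\xi_i,1)$ with a normal prior for $\theta$. This includes horseshoe random effects with a fixed global scale and an unknown center.

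The results have some limits. Theorem 1(i) concerns a subsequence, and we have not optimized its logarithmic factor. Our upper bounds assume fixed $\tau$ and exact local draws. We do not prove matching upper bounds for Theorem 3.

## References

Ascolani, F. and Zanella, G. (2024). Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. *Annals of Statistics* 52. arXiv:2304.06993.

Barron, A. R. (1987). Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*. Springer.

Clarke, B. S. and Barron, A. R. (1990). Information-theoretic asymptotics of Bayes methods. *IEEE Transactions on Information Theory* 36.

Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

Gupta, S., Lee, J. C. H., Price, E. and Valiant, P. (2022). Finite-sample maximum likelihood estimation of location. arXiv:2206.02348.

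Hamura, Y., Onizuka, T., Hashimoto, S. and Sugasawa, S. (2024). Sparse Bayesian inference on gamma-distributed observations using shape-scale inverse-gamma mixtures. *Bayesian Analysis* 19. arXiv:2203.08440.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Johndrow, J. E., Smith, A., Pillai, N. and Dunson, D. B. (2019). MCMC for imbalanced categorical data. *Journal of the American Statistical Association* 114.

Liu, J. S. (1994). Fraction of missing information and convergence rate of data augmentation. *Computing Science and Statistics* 26.

Papaspiliopoulos, O., Roberts, G. O. and Sköld, M. (2007). A general framework for the parametrization of hierarchical models. *Statistical Science* 22, 59–73.

Schwartz, L. (1965). On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 4.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

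Yu, Y. and Meng, X.-L. (2011). To center or not to center: that is not the question. *Journal of Computational and Graphical Statistics* 20.

---

# Supplementary Material

Positive constants $c$ and $C$ may change from line to line. They may depend on the model and on $K$, but not on $n$.

## S1 Preliminaries

Write $G_\alpha$ for a $\mathrm{Ga}(\alpha,1)$ variable, and let $\rho(x)=x-1-\log x$. For $\alpha\ge1$ and $z>0$, the density of $\log(G_\alpha/z)$ at $s$ is
$$
\frac{\alpha^\alpha e^{-\alpha}}{\Gamma(\alpha)}\exp\{-\alpha\rho(ze^s/\alpha)\},\qquad\text{where }\ \frac{\alpha^\alpha e^{-\alpha}}{\Gamma(\alpha)}\asymp\sqrt\alpha. \tag{S1}
$$
We also use $\mathrm{Var}(\log G_\alpha)\le2/\alpha$ and the Chernoff bound $\Pr\{|\log(G_\alpha/\alpha)|>s\}\le2e^{-c\alpha s^2}$ for $0<s\le1$.

In model (2), put $x_i=\delta y_i/\beta$. Given $(\beta,\nu_i)$, the density of $\log y_i$ is $\ell_{\nu_i}(x_i)$, where
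$$
\ell_\nu(x)=\frac{\Gamma(\nu+\delta+1)}{\Gamma(\delta)\Gamma(\nu+1)\nu^\delta}\,x^\delta\Big(1+\frac x\nu\Big)^{-\nu-\delta-1},\qquad \ell_\infty(x)=\frac{x^\delta e^{-x}}{\Gamma(\delta)}.
$$
With $x=\delta ye^{-\theta}$, differentiation gives
$$
|\partial_\theta\log\ell_\nu|=\frac{|\delta\nu-(\nu+1)x|}{\nu+x}\le x+\delta+1,\qquad
|\partial_\theta^2\log\ell_\nu|=\frac{(\nu+\delta+1)\nu x}{(\nu+x)^2}\le x+\delta+1. \tag{S2}
$$
Under $\Pi$, given $(\beta,\tau)$, the $\nu_i$ are independent, and their prior is reweighted by $\ell_{\nu_i}(x_i)$. Given $(\beta,\nu)$, the $\lambda_i$ are independent and
$$
\beta/\lambda_i\overset d=G_{\nu_i+\delta+1}/(\nu_i+x_i). \tag{S3}
$$

The SB and IRB densities are both of order $u^{-1-b}$ for $u\ge1$. We need two posterior versions of this fact.

First, $\ell_\nu\le\sup\ell_\infty$, since on the logarithmic scale $\ell_\nu$ is a mixture of translates of $\ell_\infty$. By continuity, $\ell_\nu(x)\ge c$ when $\nu$ is bounded away from zero and $x$ lies in a compact subset of $(0,\infty)$. Hence, uniformly over such $x_i$ and over $\tau$ bounded away from zero,
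$$
\Pi(u_i\ge z\mid\beta,\tau)\ge cz^{-b}\qquad(z\ge1). \tag{S4}
$$

Second, $(1+x/\nu)^{-\nu}$ decreases in $\nu$. For $\nu\ge\delta+3$ and all $x>0$, it follows that
$$
\ell_\nu(x)\le Cx^\delta(1+x)^{-\delta-3}\le C\inf_{1\le\nu'\le2}\ell_{\nu'}(x).
$$
Hence, for fixed $\tau$ and uniformly over all $x_i>0$,
$$
\Pi(\nu_i\ge z\mid\beta)\le Cz^{-b}\qquad(z>0). \tag{S5}
$$

## S2 Proof of Proposition 1

Let $V$ be the logarithm of the mean of the $N$ observations. Under $f_1^{\otimes N}$, it is distributed as $\log\{G_{N\delta}/(N\delta)\}$. Under the mixture, its distribution is the convolution of this law with $F$.

For part (i), suppose that $F$ has a density bounded by $C$. The convolution then has the same bound. The first law has variance $O(1/N)$, so its differential entropy is at most $-\frac12\log N+C$. The data processing inequality gives $D_N\ge\frac12\log N-C$.

For part (ii), restrict the mixture to $|\xi|\le N^{-1/2}$ and apply Jensen's inequality, as in Barron (1987). Since $\mathrm{KL}(f_1,f_{e^\xi})=\delta\rho(e^{-\xi})$, we obtain
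$$
D_N\le C-\log\mu(N^{-1/2}).
$$
Next put $w_N=N^{-1/2}\log N$. The event $\{|V|\le w_N/2\}$ has probability $1-\eta_N$ under $f_1^{\otimes N}$, where $\eta_N\le2e^{-c(\log N)^2}$. Its probability under the mixture is at most $\mu(w_N)+\eta_N$. Data processing gives
$$
D_N\ge-(1-\eta_N)\log\{\mu(w_N)+\eta_N\}-\log2.
$$
These two bounds and the monotonicity of $\mu$ prove the equivalence.

For part (iii), note that $\xi$ is distributed as $\log(\nu/G_{\nu+1})$ given $\nu$. Let $w\le1$. By (S1), $\Pr(|\xi|\le w\mid\nu)$ is of order $\min(1,w\sqrt\nu)$ for $\nu\ge1$, and is at most $Cw$ for $\nu<1$. Integrating over $\nu$ gives, as $w\to0$,
$$
\mu(w)\asymp w^{2b}\quad(b<1/2),\qquad \mu(w)\asymp w\log(1/w)\quad(b=1/2).
$$
The claims follow from part (ii) and the upper bound on $D_N$. ∎

## S3 Lemmas

Inner products and unsubscripted norms are those of $L^2(\Pi)$. Write $\mathcal E_Q(f)=\langle f,(I-Q)f\rangle$, and let $m$ be the posterior median of $\theta$. The first lemma shows that a centered sampler moves diffusively, even though it need not be reversible.

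**Lemma S1.** *Suppose that $\Pi(|\theta-m|<d)\le1/2$, and let $f$ be $(\theta-m)/d$ truncated to $[-1,1]$. Every centered sampler satisfies*
$$
t(P)\ge\frac1{16\,\mathcal E_Q(f)},\qquad \mathcal E_Q(f)\le E_\Pi\{\mathrm{Var}_\Pi(f\mid\lambda)\}.
$$

*Proof.* Let $g_0=\mathrm{sign}(\theta-m)$, $\Pi_0=(1+g_0)\Pi$ and $g_j=(P^*)^jg_0$. Then $\Pi_0\le2\Pi$ and $\langle g_0,f\rangle\ge1/2$. If $t=t(P)$ is finite, then $\langle g_0,P^tf\rangle\le1/4$.

Since $U_1f=U_2f=f$, we have $(I-P)f=U_1(I-Q)f$. Since $0\le Q\le I$, we also have $I-Q\le I-Q^2$, and so
$$
\mathcal E_Q(U_1^*g_j)\le\|U_1^*g_j\|^2-\|QU_1^*g_j\|^2\le\|g_j\|^2-\|g_{j+1}\|^2.
$$
Two applications of the Cauchy–Schwarz inequality give
$$
\frac14\le\sum_{j<t}\langle U_1^*g_j,(I-Q)f\rangle
\le\mathcal E_Q(f)^{1/2}\sum_{j<t}\big(\|g_j\|^2-\|g_{j+1}\|^2\big)^{1/2}\le\{t\,\mathcal E_Q(f)\}^{1/2}.
$$
Finally, $Q$ fixes functions of $\lambda$. Therefore $\mathcal E_Q(f)=\mathcal E_Q\{f-E_\Pi(f\mid\lambda)\}\le\|f-E_\Pi(f\mid\lambda)\|^2$. ∎

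In the next two lemmas, probabilities refer to the joint law (1), and $\theta'$ is a conditionally independent copy of $\theta$ given $\lambda$. Let $k_\epsilon$ be the centered Cauchy density with scale $\epsilon$, and put
$$
p_\epsilon=F*k_\epsilon,\qquad H_\epsilon(s)=\big\|\sqrt{p_\epsilon(\cdot+s)}-\sqrt{p_\epsilon}\big\|_2,
$$
where $\|\cdot\|_2$ is the norm of $L^2(\mathbb R)$.

**Lemma S2.** *If $0<\epsilon\le1$ and $H_\epsilon(s)^2\ge\Delta$ for all $|s|\ge h$, then*
$$
\Pr(|\theta-\theta'|>2h)\le C(n^2/\epsilon)e^{-n\Delta/2}+Ce^{-cn}.
$$

*Proof.* Obtain $X_i$ by adding independent noise with density $k_\epsilon$ to $\log\lambda_i$. Let $\hat\theta$ maximize $\mathcal L(\vartheta)=\prod_ip_\epsilon(X_i-\vartheta)$ over the grid $(\epsilon/n)\mathbb Z\cap[-n,n]$.

Condition on $\theta$ with $|\theta|\le n$. The function $\log p_\epsilon$ is $1/\epsilon$-Lipschitz, so $\mathcal L(\hat\theta)\ge e^{-1}\mathcal L(\theta)$. For a grid point with $|\vartheta-\theta|\ge h$, Markov's inequality applied to $\{\mathcal L(\vartheta)/\mathcal L(\theta)\}^{1/2}$ gives
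$$
\Pr\{\mathcal L(\vartheta)\ge e^{-1}\mathcal L(\theta)\mid\theta\}\le e^{1/2}(1-\Delta/2)^n.
$$
There are at most $3n^2/\epsilon$ grid points, and $\Pr(|\theta|>n)\le Ce^{-cn}$. A union bound therefore controls $\Pr(|\hat\theta-\theta|\ge h)$. The result follows because $(\theta',X)$ and $(\theta,X)$ have the same law. ∎

**Lemma S3.** *If $F$ has no bounded density, then for infinitely many $n$,*
$$
\Pr\{|\theta-\theta'|>C(\log n)^{13/4}/n\}\le Cn^{-2}.
$$

*Proof.* We first find a frequency band on which a smoothed root density is large. We then bound the Hellinger distance for all shifts, and choose $n$ to match the band.

*Step 1.* Let $M(w)=\sup_x p_w(x)^{1/2}$ and $w_j=\exp(-2^j)$. The sequence $M(w_j)$ is unbounded, since otherwise the weak limit $F$ would have a bounded density. Hence $M(w_{j+1})-M(w_j)\ge j^{-2}$ for infinitely many $j$. Fix a large such $j$, and set
$$
w=w_j,\qquad L=\log(1/w)=2^j,\qquad \epsilon=w^2=w_{j+1},\qquad g=\sqrt{p_\epsilon}.
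$$
We have $\|g\|_2=1$ and $\|g'\|_2\le1/(2\epsilon)$, so the unitary Fourier transform $\hat g$ is integrable. By Jensen's inequality,
$$
g*k_w\le(p_\epsilon*k_w)^{1/2}=(p_w*k_\epsilon)^{1/2}\le M(w).
$$
Convolution with $k_w$ multiplies $\hat g(\omega)$ by $e^{-w|\omega|}$. Therefore
$$
j^{-2}\le\sup|g-g*k_w|\le\int|\hat g(\omega)|\min(1,w|\omega|)\,d\omega.
$$
By Cauchy–Schwarz, the range $|\omega|\le w^{-1/2}$ contributes at most $w^{1/4}$. The range $|\omega|\ge w^{-6}$ contributes at most $\|g'\|_2(2w^6)^{1/2}\le w$. The rest is covered by at most $9L$ dyadic bands. Since $j$ is large, some band $\mathcal B=\{\Omega\le|\omega|<2\Omega\}$ with $w^{-1/2}\le\Omega\le w^{-6}$ satisfies
$$
\int_{\mathcal B}|\hat g|\ge\frac1{18j^2L}\ge\alpha:=L^{-9/8}.
$$
Put $q=\int_{\mathcal B}|\hat g|^2$ and $J=q\Omega^2$. Since $\alpha^2/(2\Omega)\le q\le1$, we have $\alpha^2e^{L/2}/2\le J\le e^{12L}$.

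*Step 2.* Plancherel's identity gives
$$
H_\epsilon(s)^2=4\int|\hat g(\omega)|^2\sin^2(\omega s/2)\,d\omega.
$$
For $|s|\le1/\Omega$, this is at least $Js^2/4$.

Now let $|s|\ge1/\Omega$ and $v>0$. The mean of $\{\sin^2(\omega s/2)+v^2\}^{-1}$ over a period in $\omega$ is $1/(v\sqrt{1+v^2})$. Its integral over $\mathcal B$ is thus at most $2(\Omega+2\pi/|s|)/v\le15\Omega/v$. By Cauchy–Schwarz,
$$
\alpha^2\le\Big\{\frac{H_\epsilon(s)^2}4+v^2q\Big\}\frac{15\Omega}{v}.
$$
Taking the infimum over $v$ yields $\alpha^2\le15H_\epsilon(s)\sqrt J$. Combining the two ranges of $s$, we obtain
$$
H_\epsilon(s)^2\ge\Delta:=\frac{\alpha^4}{225J}\qquad\text{for all }|s|\ge h:=\frac{\alpha^2}J.
$$

*Step 3.* Take $n=\lceil200L/\Delta\rceil$. For large $j$, we have $e^{L/2}\le n\le e^{13L}$, so infinitely many different $n$ arise. Moreover,
$$
h\le\frac{CL}{\alpha^2n}\le\frac{C(\log n)^{13/4}}n,\qquad \frac{n^2}\epsilon e^{-n\Delta/2}\le e^{28L-100L}\le n^{-2}.
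$$
Lemma S2 completes the proof. ∎

**Lemma S4.** *Let $p$ be a positive probability density such that $\log p(\theta)+C_0n\theta^2$ is convex on $[-K-3,K+3]$, and let $n\ge K^2$. Then $p\le C\sqrt n$ on $[-K-2,K+2]$. If an interval $W\subset[-K,K]$ of length $K/\sqrt n$ has probability at least $1/2$, then $p\ge c\sqrt n$ on $W$. The constants depend only on $C_0$ and $K$.*

*Proof.* For $|\theta|\le K+2$ and $|s|\le1$, convexity gives
$$
p(\theta)\le e^{C_0ns^2}\{p(\theta+s)p(\theta-s)\}^{1/2}.
$$
Bound the geometric mean by the arithmetic mean and integrate over $0\le s\le n^{-1/2}$. This proves the upper bound.

For the lower bound, choose $\theta\in W$ with $p(\theta)\ge\sqrt n/(2K)$. Let $\theta+s$ range over $W$, and apply the upper bound to $p(\theta-s)$ in the same inequality. ∎

In model (2), under (C1), the posterior density of $\theta$ satisfies the convexity hypothesis of Lemma S4. Indeed, by (S2), the function
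$$
\theta\mapsto e^{C_0n\theta^2}\exp(a_\beta\theta-b_\beta e^\theta)\prod_i\ell_{\nu_i}(x_i)
$$
is log-convex on $[-K-3,K+3]$, with $C_0$ independent of $\nu$. By Hölder's inequality, integration over the prior of $\nu$ preserves log-convexity. This argument allows any mixing distribution, and $\tau$ may be fixed or random.

**Lemma S5.** *Consider the SB or IRB prior, with $\tau$ fixed or random. Suppose that (C1) holds, $|m|\le K$, and $T\ge\tau_0$ for a constant $\tau_0>0$. For large $n$, every centered sampler using the gamma step satisfies*
$$
1/t(P)\le C\big\{n^{1-1/b}/T+\Pi(\tau<T)+e^{-cn}\big\}.
$$

*Proof.* By Lemma S4, Lemma S1 applies with $d=c/\sqrt n\le1$. For the gamma step, $\mathcal E_Q(f)=E_\Pi\mathrm{Var}_\Pi(f\mid\lambda,\nu)$. Given $(\lambda,\nu)$, the variable $\theta$ is distributed as $\theta_*+\log(G_A/A)$ for some $\theta_*=\theta_*(\lambda,\nu)$. Recall that $A\ge n$.

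If $|\theta_*|>K+2$, then $f$ is constant on $[\theta_*-1,\theta_*+1]$, so the conditional variance is at most $Ce^{-cn}$. Otherwise, the conditional variance is at most $2/(Ad^2)$, and $|\theta|\le K+3$ has conditional probability at least $1/2$. Hence
$$
\mathcal E_Q(f)\le Ce^{-cn}+CE_\Pi\{(n/A)\,1(|\theta|\le K+3)\}.
$$
The event $\tau<T$ contributes at most $\Pi(\tau<T)$ to the expectation.

Fix $|\theta|\le K+3$ and $\tau\ge T$, and let $u_*=\max_iu_i$. By (C1) and (S4), $\Pi(u_*<z\mid\theta,\tau)\le\exp(-cnz^{-b})$ for $z\ge1$. Since $A\ge\max(n,Tu_*)$,
$$
E_\Pi(n/A\mid\theta,\tau)\le e^{-cn}+\frac nT\int_0^1e^{-cnv^b}\,dv\le e^{-cn}+\frac{Cn^{1-1/b}}T.
$$
The result follows from Lemma S1. ∎

## S4 Proof of Theorem 1

We first show that the posterior of $\theta$ is not much narrower than $n^{-1/2}$. The joint density of $(\theta,y)$ satisfies
$$
\sup_\theta p(\theta,y)\le E_\xi\int|\partial_\theta p(\theta,y\mid\xi)|\,d\theta.
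$$
Integrating over $y$ gives
$$
E\sup_\theta p(\theta\mid y)\le E\Big|a_\beta-b_\beta\beta+\sum_i(\delta y_i/\lambda_i-\delta)\Big|\le(a_\beta+n\delta)^{1/2}. \tag{S6}
$$
Thus Lemma S1 applies with $d=n^{-1/2}(\log n)^{-1/8}$, with probability tending to one.

On this event $t_n^*\ge1/(16V_n)$, where $V_n=E_\Pi\mathrm{Var}_\Pi(f\mid\lambda)$ does not depend on the sampler. The variables $\theta$ and $y$ are independent given $\lambda$, and $f$ is bounded by one and $1/d$-Lipschitz. Therefore
$$
EV_n\le\tfrac12E\min\{4,(\theta-\theta')^2/d^2\}. \tag{S7}
$$

*Part (i).* By Proposition 1(i), it suffices to treat $F$ without a bounded density. Lemma S3 and (S7) give $EV_n\le C(\log n)^{27/4}/n$ along an infinite set. Since $27/4<7$, Markov's inequality proves the claim.

*Part (ii).* By Proposition 1(ii), $\mu(w)=w^{2b+o(1)}$. Fix $\eta\in(0,1)$, and put $h=n^{-1/(2b+4\eta)}$ and $\epsilon=h^2$. Let $F_\epsilon$ have density $p_\epsilon$, and let $I_s=[-s/2,s/2)$. For large $n$ and all $s,w\ge h$, the Cauchy distribution function gives
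$$
F_\epsilon(I_s)\ge\mu(s/4)/2,\qquad F_\epsilon([-w,w])\le\mu(2w)+\epsilon/w\le\mu(2w)+w.
$$

Suppose that $h\le s\le s_0$, where $s_0$ is a small constant, and put $M=\lceil s^{-\eta}\rceil$. The intervals $I_s+js$, $j=1,\dots,M$, are disjoint and lie in $[-2Ms,2Ms]$. One of them therefore has $F_\epsilon$-probability at most
$$
\mu(4Ms)/M+2s=s^{2b+(1-2b)\eta+o(1)}+2s.
$$
Because $b<1/2$, this is at most $\mu(s/4)/8$ when $s_0$ is small enough. For that $j$, the triangle inequality in $L^2(\mathbb R)$ gives
$$
MH_\epsilon(s)\ge H_\epsilon(js)\ge F_\epsilon(I_s)^{1/2}-F_\epsilon(I_s+js)^{1/2}\ge\{\mu(s/4)/8\}^{1/2}.
$$
After decreasing $s_0$, independently of $n$, we obtain $H_\epsilon(s)^2\ge s^{2b+3\eta}$ on $[h,s_0]$.

For $s\ge s_0$, we use the fact that $H_\epsilon(s)$ dominates the total variation distance. Comparing a half-line with its translate gives $H_\epsilon(s)\ge F_\epsilon(I_s)\ge\mu(s_0/4)/2>0$.

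The function $H_\epsilon$ is even, so Lemma S2 applies with $\Delta=h^{2b+3\eta}$ for large $n$. Since $n\Delta$ is a positive power of $n$, the error probability decays faster than any power. By (S7),
$$
EV_n\le Cn^{1-1/(b+2\eta)}(\log n)^{1/4}.
$$
Choose $\eta$ with $1/(b+2\eta)-1>\gamma$, and apply Markov's inequality. ∎

## S5 Proof of Theorem 2

Condition (C2) implies $|m|\le K$. Part (i) is therefore Lemma S5 with $T=\tau$.

For the upper bounds, let $g$ be a function of $\theta$ with $|g|\le1$ and $E_\Pi g=0$. By Lemma S4, the posterior density of $\theta$ is of order $\sqrt n$ on $W$. Writing the variance as a double integral and using (C2), we get
$$
\|g\|^2\le Cn\,\mathcal I(g)+\frac1{32},\qquad \mathcal I(g)=\iint_{W^2}\{g(\theta)-g(\theta')\}^2\,d\theta\,d\theta'. \tag{S8}
$$
We bound $\mathcal I(g)$ in terms of the Dirichlet forms of $Q$ and $R$.

*The gamma step.* Put $h=n^{-1/(2b)}$, so that $h\le1/n$, and condition on $\theta\in W$. By (S5), for $z>0$,
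$$
\Pi\Big(\sum_i\nu_i\ge z\Bigm|\theta\Big)\le z^{-1}\sum_iE_\Pi\{\min(\nu_i,z)\mid\theta\}\le Cnz^{-b}.
$$
By (S4), $\Pi(\max_i\nu_i<z\mid\theta)\le\exp(-cnz^{-b})$ for $z\ge\tau$. Hence $ch^{-2}\le A\le Ch^{-2}$ with conditional probability at least $1/2$.

Let $Z=b_\beta\beta+\sum_i\beta\nu_i/\lambda_i$. By (S3),
$$
E_\Pi(Z\mid\theta,\nu)-A=b_\beta\beta-a_\beta+\sum_i\frac{\delta\nu_i-(\nu_i+1)x_i}{\nu_i+x_i},\qquad \mathrm{Var}_\Pi(Z\mid\theta,\nu)\le A+n\delta.
$$
The first expression is $O(n)=O(1/h)$ by (S2) and (C1). By Chebyshev's inequality, both $A\asymp h^{-2}$ and $|Z-A|\le C/h$ hold with probability at least $1/4$ given $\theta$.

The gamma step moves $\theta$ by $\log(G_A/Z)$. On the event just described, $Ze^s/A=1+O(h)$ for $|s|\le h$. By (S1), the increment then has density at least $c/h$ on $[-h,h]$. It follows that
$$
\mathcal E_Q(g)\ge\frac{c\sqrt n}h\,\mathcal I_h(g),
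$$
where $\mathcal I_h(g)$ is the part of $\mathcal I(g)$ with $|\theta-\theta'|\le h$.

Divide $W$ into $M=\lceil2|W|/h\rceil$ equal intervals, and choose an independent uniform point in each. Any difference of $g$ between two of these points is a sum of at most $M$ differences between neighbors. Applying Cauchy–Schwarz and summing over the $M^2$ pairs of intervals gives $\mathcal I(g)\le CM^3\mathcal I_h(g)$. Since $M\le C/(h\sqrt n)$,
$$
n\,\mathcal I(g)\le\frac C{nh^2}\,\mathcal E_Q(g)=Cn^{1/b-1}\mathcal E_Q(g). \tag{S9}
$$

*The rescaling step.* For $\theta\in W$, (S3) and (C1) give
$$
E_\Pi(S\mid\theta,\nu)=\beta\sum_i\frac{x_i(\nu_i+\delta+1)}{\nu_i+x_i}\le\beta\sum_i(x_i+\delta+1)\le Cn.
$$
By Markov's inequality and (C2), with posterior probability at least $1/2$, both $S\le Cn$ and $\Pi(\theta\in W\mid r,\nu)\ge1/2$ hold.

By (4), the conditional log density of $\theta$ has second derivative $-b_\beta e^\theta-Se^{-\theta}$. On the event just described, Lemma S4 shows that this density is at least $c\sqrt n$ on $W$. Therefore
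$$
\mathcal E_R(g)=E_\Pi\mathrm{Var}_\Pi(g\mid r,\nu)\ge cn\,\mathcal I(g). \tag{S10}
$$
Neither (S8) nor (S10) uses the form of $\pi$.

*Mixing times.* The operators $U$, $Q$ and $R$ are orthogonal projections. Hence $\|g\|^2-\|UQg\|^2\ge\mathcal E_Q(g)$, and
$$
\|g\|^2-\|URQg\|^2\ge\|g-Qg\|^2+\|Qg-RQg\|^2\ge\tfrac12\|g-RQg\|^2\ge\tfrac12\mathcal E_R(g).
$$
The last inequality holds because $Rg$ is the point closest to $g$ in the range of $R$.

Given $\Pi_0\le2\Pi$, let $g_0=U(d\Pi_0/d\Pi-1)$. For part (ii), set $g_{j+1}=UQg_j$ and $T_n=n^{1/b-1}$. For part (iii), set $g_{j+1}=URQg_j$ and $T_n=1$. Each $g_j$ is a function of $\theta$ with mean zero and $|g_j|\le1$. The total variation distance after $j+1$ iterations is at most $\|g_j\|/2$. By (S8)–(S10),
$$
\|g_j\|^2\le CT_n\big(\|g_j\|^2-\|g_{j+1}\|^2\big)+\frac1{32}.
$$
The norms are nonincreasing, so averaging over $j<t$ gives $\|g_t\|^2\le CT_n/t+1/32$. This is at most $1/16$ when $t\ge32CT_n$, which proves parts (ii) and (iii).

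*The conditions.* Fix the true $\theta$. Since $E(y_i\mid\beta)=\beta$, the law of large numbers gives (C1) for large enough $K$.

For (C2), we use the Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1). It assumes differentiability in quadratic mean, positive Fisher information $I_0$, uniformly consistent tests, and a positive continuous prior density. It concludes that the posterior is within $o_p(1)$ in total variation of $N(\hat\theta_n,1/(nI_0))$, with $\hat\theta_n-\theta=O_p(n^{-1/2})$.

Here the $\log y_i$ form a location family. Its density is a convolution with a log-gamma density, so it is positive and continuously differentiable, with $0<I_0\le\delta$. Such a family is differentiable in quadratic mean (van der Vaart, 1998, Example 7.8), and the sample median supplies the tests. Thus (C2) holds with probability tending to one for large enough $K$. Restricting $\theta$ to a compact set of prior probability greater than $1-\varepsilon$ and integrating completes the proof. ∎

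## S6 Proof of Theorem 3

We show that the posterior of $\tau$ concentrates on large values, and then apply Lemma S5. Let $P_0$ be the true law of the data, with density $p_0$. Let $P_{\theta,\tau}$ be their law under model (2) given $(\theta,\tau)$, and let $\bar p$ be the marginal density. Put $\theta_0=\log\beta_0$.

We use the testing argument of Schwartz (1965). Suppose that $P_0(p_0/\bar p\le e^{\Lambda_n})\to1$. Suppose also that events $E_n$ satisfy $P_0(E_n)\to1$ and $P_{\theta,\tau}(E_n)\le e^{-L_n}$ on a parameter set $\Theta_n$. Markov's inequality, applied to the numerator in Bayes' formula, gives
$$
\Pi(\Theta_n)\le ne^{\Lambda_n-L_n}\quad\text{with probability tending to one}. \tag{S11}
$$

*Step 1: the marginal likelihood.* For $\nu\ge1$, Stirling's series and the Taylor bounds for $\log(1+z)$ give
$$
\log\frac{\ell_\infty(x)}{\ell_\nu(x)}\le\frac{(\delta+1)x-x^2/2-\delta(\delta+1)/2}\nu+\frac{C(1+x^3)}{\nu^2}.
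$$
The first term has mean zero when $x\sim\mathrm{Ga}(\delta,1)$. For $\nu<1$, we have $\ell_\nu(x)\ge c\nu x^\delta(1+x)^{-\delta-2}$. Hence
$$
\mathrm{KL}(\ell_\infty,\ell_\nu)\le C\min(\nu^{-1},\nu^{-2}).
$$
By (S2), moving $\theta$ away from $\log\lambda_{0i}$ within a compact set adds at most $C|\theta-\log\lambda_{0i}|$ to the divergence for the $i$th observation.

Let $\mathcal S$ be a set of parameters $(\theta,\tau,u)$ on which $|\theta-\theta_0|\le1/n$. Let $\tilde p$ be the marginal density under the prior conditioned on $\mathcal S$. By convexity of the divergence,
$$
\mathrm{KL}(p_0,\tilde p)\le Cn^{1/3}+C\sum_iE\{\min(\nu_i^{-1},\nu_i^{-2})\mid\mathcal S\}.
$$
We also have $\bar p\ge\Pr(\mathcal S)\tilde p$ and $E_0\log_+(p_0/\tilde p)\le\mathrm{KL}(p_0,\tilde p)+1$.

For the SB prior, define $\mathcal S$ by $|\theta-\theta_0|\le1/n$ and $\tau\ge n^{1/3}$. Then $\Pr(\mathcal S)\ge\exp(-Cn^{1/3})$. Since $\pi_{\rm SB}(u)\le Cu$, the expectation of $\min(\nu_i^{-1},\nu_i^{-2})$ given $\tau$ is at most $C\tau^{-2}\log\tau$. Thus $\mathrm{KL}(p_0,\tilde p)\le Cn^{1/3}\log n$, and Markov's inequality allows us to take
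$$
\Lambda_n=n^{1/3}(\log n)^{5/4}.
$$

For the IRB prior, $\log(1+1/u)$ has density proportional to $v^{-1/2}(1+v)^{-5/2}$. Hence $\Pr(u\le1/z)\sim c_*(\log z)^{-2}$ as $z\to\infty$, for some $c_*>0$. Put $\sigma_n=c_*n/(\log n)^2$ and fix $\eta\in(0,1/5)$. Define $\mathcal S$ by
$$
|\theta-\theta_0|\le1/n,\qquad \tau\ge n^{1-\eta},\qquad \min_iu_i\ge n^{2\eta-1}.
$$
Then $-\log\Pr(\mathcal S)\sim\sigma_n(1-2\eta)^{-2}$. All $\nu_i$ are at least $n^\eta$ on $\mathcal S$, so $\mathrm{KL}(p_0,\tilde p)=o(\sigma_n)$. We may therefore take
$$
\Lambda_n=\sigma_n(1-3\eta)^{-2}.
$$
In both cases $\Lambda_n=o(n)$.

*Step 2: small values of $\tau$.* Let $\mathrm i$ be the imaginary unit, and put $\varphi=|\Gamma(\delta+\mathrm i)|/\Gamma(\delta)>0$. In model (2),
$$
|E(y_j^{\,\mathrm i}\mid\beta,\nu_j)|=\varphi\,\frac{|\Gamma(\nu_j+1+\mathrm i)|}{\Gamma(\nu_j+1)}
=\varphi\prod_{k\ge1}\{1+(\nu_j+k)^{-2}\}^{-1/2}\le\varphi\Big(1-\frac c{1+\nu_j}\Big).
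$$
Let $1\le T\le n^{1/3}$. Since $\Pr(u\le1)>0$, there is $c_1>0$ such that $|E_{\theta,\tau}y_j^{\,\mathrm i}|\le\varphi(1-c_1/T)$ for all $\theta$ and all $\tau<T$. Under $P_0$, on the other hand,
$$
\Big|n^{-1}\sum_jE_0y_j^{\,\mathrm i}\Big|\ge\varphi(1-2n^{-2/3}).
$$
Take $E_n=\{|n^{-1}\sum_jy_j^{\,\mathrm i}|\ge\varphi(1-c_1/(2T))\}$. By Hoeffding's inequality, (S11) applies to $\Theta_n=\{\tau<T\}$ with $L_n=cn/T^2$.

*Step 3: extreme values of $\theta$.* Choose a compact interval $I_*\subset(0,\infty)$ with probability at least $3/4$ under $\mathrm{Ga}(\delta,\delta/\beta_0)$. Let $E_n$ be the event that at least half of the observations lie in $I_*$, so that $P_0(E_n)\to1$.

The laws of $\log y_j-\theta$ form a tight family over $\tau\ge1$. For large $K$, we therefore have $P_{\theta,\tau}(y_j\in I_*)\le1/4$ whenever $\tau\ge1$ and $|\theta|>K$. Hence (S11) applies to these parameters with $L_n=cn$. Together with Step 2 for $T=1$, this gives
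$$
\Pi(|\theta|>K)\le e^{-cn}
$$
with probability tending to one. Enlarging $K$, we also have (C1) and $|m|\le K$ with probability tending to one.

*Step 4: the SB prior.* Take $T=n^{1/3}(\log n)^{-3/4}$ in Step 2. Then $L_n=cn^{1/3}(\log n)^{3/2}$ is of larger order than $\Lambda_n$, so $\Pi(\tau<T)\le n^{-2}$ with probability tending to one. Lemma S5 gives $t(P)\ge cnT$, which exceeds $n^{4/3}/\log n$ for large $n$.

*Step 5: the IRB prior.* Take $T=n^{1-5\eta}$ and $k_n=\lfloor n/(\log n)^4\rfloor$. Let $E_n$ be the event that at most $k_n$ observations are at most $n^{-\eta/2}$. Under $P_0$, the expected number of such observations is $O(n^{1-\delta\eta/2})$, so $P_0(E_n)\to1$.

Now let $\tau<T$ and $|\theta|\le K$. If $u_j\le n^{4\eta-1}$, then $\nu_j\le n^{-\eta}$. Given $\nu_j$, the observation $y_j$ is distributed as $\beta\nu_jG_\delta/(\delta G_{\nu_j+1})$ with independent gamma variables. It is therefore at most $n^{-\eta/2}$ with conditional probability $1-o(1)$. Thus, uniformly over these parameters,
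$$
P_{\theta,\tau}(y_j\le n^{-\eta/2})\ge q_n,\qquad\text{where }\ nq_n\sim\sigma_n(1-4\eta)^{-2}.
$$
Since $k_n\log n=o(\sigma_n)$,
$$
P_{\theta,\tau}(E_n)\le n^{k_n}(1-q_n)^{n-k_n}=\exp\{-(1+o(1))\sigma_n(1-4\eta)^{-2}\}.
$$
Here $L_n-\Lambda_n\ge c\sigma_n$. By (S11) and Step 3, $\Pi(\tau<T)\le n^{-2}$ with probability tending to one. Lemma S5 gives $t(P)\ge cn^{2-5\eta}$, and taking $5\eta<\varepsilon$ completes the proof. ∎
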